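# Optimal Allocation Exponents for Spectrum Auctions with Noisy One-Bit Bids and Broadcast Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palguna, Love and Pollak showed that a clearing authority can asymptotically award spectrum to the highest of $N$ bidders when each sends one bit per round through a binary symmetric channel with noiseless feedback. Their theorem gives no rate of convergence. We determine the best possible exponential rate for non-strategic users with constant bids, when the received bits may be broadcast to all users. The results hold for every $N\ge2$ and every crossover probability $0<p<1/2$. For independent uniform bids, the optimal exponent of the misallocation probability is twice the cutoff rate of the channel. Schemes in which each user reacts only to its own link, posterior matching included, achieve at most half of this. Our scheme uses shared randomness and does not need to know the horizon. At every fixed bid profile with a unique highest bid it also attains the Bhattacharyya exponent, the best that can be guaranteed for all such profiles. For uniform bids, its revenue converges almost surely to the highest bid itself.

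## I. Introduction

A secondary spectrum auction has to be run over the control channels of the devices that take part in it. These channels are slow and noisy, so the clearing authority (CA) learns the bids gradually and must allocate spectrum in the meantime. Palguna, Love and Pollak [1] modeled this by allowing each user one noisy bit per round. In their *matched auction*, every user describes its bid by Horstein's posterior matching scheme [2], [3]. Their main theorem [1, Proposition 2] states that, for independent uniform bids, the highest bidder wins with probability tending to one. It also states that the revenue converges in probability to the highest bid minus a fixed margin $h>0$.

Much is known about a single link with feedback. Burnashev and Zigangirov [4] gave exponential error bounds for a discretized form of Horstein's scheme. Waeber, Frazier and Henderson [5] proved that the mean error of the posterior median decays geometrically, which implies an exponential rate for the allocation in the matched auction. Horizon-free codes are studied in [6] and [7], and Zong [8] has recently characterized the fixed-length feedback reliability function of finite channels. The multi-user side has also received attention. Auctions with few noiseless bits are studied in [9], interactive computation of the arg max over noiseless links in [10], and quantile estimation with broadcast feedback in [11]. We are not aware of earlier work that determines the misallocation exponent for noisy links.

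Better codes for the individual links cannot reach this exponent. Allocation is difficult when the two highest bids nearly coincide, and then two users are describing almost the same number. They should share that work. When the bids are well separated, they should stop describing them and vote on a threshold between them. The CA does not know which situation it faces, and any fixed fraction of rounds wasted on finding out would reduce the exponent. We give a scheme that does both jobs with the same bits.

Put
$$q=1-p,\qquad Z=2\sqrt{pq},\qquad \lambda=\frac{1+Z}{2},\qquad R_0=-\ln\lambda .$$
Here $Z$ is the Bhattacharyya parameter and $R_0$ is the cutoff rate of the channel. Our contributions, all for non-strategic users with constant bids and noiseless feedback, are the following.

**Limits of quantized auctions:** In Section III we show that, for independent uniform bids, no scheme has a misallocation exponent above $2R_0$. Schemes that serve the links separately, such as the matched auction, cannot exceed $R_0$. No scheme has an exponent above $-\ln Z$ at every fixed bid profile with a unique maximum.

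**Tally auctioning:** In Section IV we construct one scheme that attains both $2R_0$ and $-\ln Z$, for all $N\ge2$ and $0<p<1/2$. Its uplink is that of [1]. On the downlink the CA broadcasts the $N$ received bits, whereas [1] sends two private bits to each user. The scheme also uses shared randomness, which can be removed for uniform bids.

**Revenue without a fixed margin:** For independent uniform bids, the revenue of the same scheme converges almost surely to the highest bid. The expected shortfall, summed over all rounds, is finite.

Section V compares the exponents numerically, and Section VI concludes.

## II. System set-up and performance measures

### A. Definitions and preliminaries

There are $N\ge2$ users with constant bids $b_1,\dots,b_N\in[0,1]$, and they follow the rules of the auction. In round $t$ they simultaneously send signs $x_{it}\in\{-1,+1\}$. The CA receives $y_{it}$, which differs from $x_{it}$ with probability $p\in(0,1/2)$, independently across users and rounds.

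The CA then names a winner $W_t$ and an ask price, and sends noiseless feedback. The revenue $\mathrm{Rev}_t$ equals the ask price if this is at most the winner's bid, and is zero otherwise. As in [1], accounts are settled at the end, so the CA does not observe acceptances during the auction.

In a general *scheme*, $x_{it}$ may depend on $b_i$, on all bits received by the CA before round $t$, and on shared randomness independent of the bids and the noise. A scheme has *separate links* if the only received bits on which $x_{it}$ depends are $y_{i1},\dots,y_{i,t-1}$. The matched auction has separate links.

### B. Misallocation probability

For a profile $b$ with a unique maximum, let $\Delta(b)$ be the difference between the two highest bids, and let
$$\varepsilon_t(b)=\mathbf P\{W_t\text{ is not the highest bidder}\}.$$
We write $\bar\varepsilon_t$ for its average when the bids $B_1,\dots,B_N$ are independent and uniform on $[0,1]$, which is the model of [1]. The largest of these bids is $B_{(N)}$.

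Let $\theta=\frac12\ln(q/p)$. Then
$$\mathbf P\{y\mid x\}=\frac{e^{\theta xy}}{2\cosh\theta},\qquad qe^{-\theta}+pe^{\theta}=Z,\qquad \lambda=\frac{\cosh^2(\theta/2)}{\cosh\theta}.$$
The inequality of arithmetic and geometric means gives $Z\le\lambda^2$. The letter $K$ denotes finite constants that depend only on $N$ and $p$ and may change from line to line.

## III. Limits of quantized auctions

The bounds in this section come from counting noise patterns. Their appeal to the cutoff rate is in the spirit of Arıkan's guessing inequality [12].

**Proposition 1.** *Every scheme satisfies the following for every $t\ge1$.*

*(a)* $\displaystyle \bar\varepsilon_t\ge \frac{\lambda^{2t}}{2^{N+1}(t+1)^2}.$

*(b) If $b$ and $b'$ differ in one coordinate and have different unique highest bidders, then*
$$\varepsilon_t(b)+\varepsilon_t(b')\ge \sqrt{p/q}\;\frac{Z^t}{t+1}.$$

*(c) If the scheme has separate links, then* $\displaystyle \bar\varepsilon_t\ge \frac{\lambda^{t}}{2^{N+2}(t+1)}.$

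*Proof.* Write $g_k=p^kq^{t-k}$. By the Cauchy–Schwarz inequality,
$$2^{-t}\sum_{k=0}^t g_k\binom tk^2\ \ge\ \frac{2^{-t}(\sqrt p+\sqrt q)^{2t}}{t+1}=\frac{\lambda^t}{t+1}.\tag{1}$$
For (a) and (c), condition on the event that $B_1,B_2\ge1/2$ and all other bids are below $1/2$. This event has probability $2^{-N}$. Rescale $B_1$ and $B_2$ to be uniform on $[0,1]$. Fix the shared randomness, the other bids, and the noise on links $3,\dots,N$.

(a) The outputs $y\in\{-1,+1\}^{2t}$ of links 1 and 2 now determine the entire history and the winner. For $i=1,2$, let $k_i(v,y)$ be the number of errors on link $i$ that the history $y$ requires when user $i$ bids $v$. Given bids $(v,v')$, the probability of $y$ is $g_{k_1(v,y)}\,g_{k_2(v',y)}$. Define
$$I_{y,k,l}=\{v: k_1(v,y)=k,\ k_2(v,y)=l\}.$$
When both users bid the same fixed $v$, output histories are in bijection with pairs of noise patterns. Hence $\sum_y|I_{y,k,l}|=\binom tk\binom tl$, where $|\cdot|$ is Lebesgue measure.

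The winner named at $y$ is wrong on at least half of $I_{y,k,l}\times I_{y,k,l}$. The conditional error probability is therefore at least
$$\frac12\sum_{k,l}g_kg_l\sum_y|I_{y,k,l}|^2\ \ge\ \frac12\sum_{k,l}g_kg_l\,4^{-t}\binom tk^2\binom tl^2 .$$
Now apply (1).

(b) Suppose an observer has $t$ independent channel outputs of a sign that indicates whether the profile is $b$ or $b'$. This observer can simulate the auction. In each round it computes the two possible inputs of the user whose bid differs. If they agree, it simulates the channel. If they differ, it uses its next observation, negated if necessary.

The sum of the two misallocation probabilities is thus at least the minimum sum of error probabilities in the observer's test. That minimum is
$$\sum_k\binom tk\min(g_k,g_{t-k})\ \ge\ \binom{t}{\lceil t/2\rceil}g_{\lceil t/2\rceil}\ \ge\ \frac{2^t}{t+1}(pq)^{t/2}\sqrt{p/q}.$$

(c) Let $y\in\{-1,+1\}^t$ be the output of link 1. With separate links, the number $k(v,y)$ of errors required by a bid $v$ does not depend on the other users. Put $I_{y,k}=\{v:k(v,y)=k\}$, so that $\sum_y|I_{y,k}|=\binom tk$.

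Even a CA that is told $B_2=v'$ errs with probability at least
$$\sum_{y,k}g_k\min\big\{|I_{y,k}\cap[0,v']|,\ |I_{y,k}\cap[v',1]|\big\}.$$
The integral of the minimum over $v'\in I_{y,k}$ equals $|I_{y,k}|^2/4$. Since $\sum_y|I_{y,k}|^2\ge2^{-t}\binom tk^2$, inequality (1) completes the proof. ∎

## IV. Tally auction scheme

The CA keeps a tally of the signs received from each user. The two largest tallies point to a region of bids. Users outside that region vote on which side of it they lie. Users inside it send random code symbols that describe their bids more precisely.

The code symbols are biased so as to hold the sender's tally in place. The CA therefore stays in a region that contains both leading bids, and is pushed away from other regions. No separate rounds are needed to check that the region is correct.

Several ingredients are classical. Controlling a running sum through the choice of symbols comes from DC-free line coding [13]. The scores below are analyzed by the Bhattacharyya union bound of random coding [14], and random coding is combined with feedback control in [7]. Self-correcting walks for noisy search appear in [15], and votes drive a common threshold in [11].

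### A. Algorithm description and pseudocode

Let $n(t)=\lfloor t/\ln(t+2)\rfloor$. The rounds in which $n(t)$ increases are *pricing rounds*, and all others are *search rounds*. The search ignores the pricing rounds. In describing and analyzing it, we let $t$ count search rounds only, and put
$$\ell=\ell_t=\big\lceil(\ln(t+2))^{1/3}\big\rceil,\qquad \chi(v)=\max\{-1,\min\{v,1\}\}.$$

**Cells and slots.** The intervals of *order* $d\ge1$ are $[j/d!,(j+1)/d!)$ for $0\le j<d!$, with the last one closed. Each consists of $d+1$ intervals of order $d+1$. A *cell of order $d$* is a union of at least two consecutive intervals of order $d+1$ inside one interval of order $d$. These smaller intervals are its *slots*.

**State.** The state consists of:

- a partition of $[0,1]$ into cells $C_0<C_1<\cdots$, initially the single cell $[0,1]$;
- a tally $X_i$ for each user;
- a clock for each cell;
- a score $s_i(u)$ for each user $i$ and slot $u$.

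Tallies, clocks and scores start at zero.

**Stations.** The cells and the boundaries between them are called *stations*, and are ordered as they occur in $[0,1]$. The cell $C_j$ has *position* $36j\ell$. The boundary between $C_{j-1}$ and $C_j$ has position $(36j-18)\ell$.

A search round has five steps.

1. **Activate.** The active station is the one whose position is nearest to the average of the two largest tallies. Ties go to the lower station.

2. **Transmit.** A user whose bid lies in a cell above the active station sends $+1$. A user whose bid lies in a cell below it sends $-1$. If the active station is a cell with position $\zeta$, put
$$a_i=\frac\theta2\,\chi\!\left(\frac{X_i-\zeta}{\ell}\right).$$
For every user $i$ and every slot $u$ of this cell, the shared randomness supplies a fresh independent sign $c_i(u)$ with mean $-\tanh a_i/\tanh(\theta/2)$. A user $i$ whose bid lies in slot $u$ sends $c_i(u)$.

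3. **Count.** The CA broadcasts the received signs $y_i$ and adds $y_i$ to $X_i$. If a cell is active, its clock advances by one, and $c_i(u)y_i$ is added to $s_i(u)$ for each of its slots and each user.

4. **Lift and allocate.** Every tally that is more than $9\ell$ below the second largest is raised to exactly $9\ell$ below it. A user with the largest tally wins, with ties broken by index.

5. **Split.** If a cell is active and its clock has reached $\ell^2$, select its leftmost slot. For every pair $i<j$, also select the first of its slots that maximizes $s_i(u)+s_j(u)$. Cut the cell at the endpoints of the selected slots.
   - A piece with at least two slots keeps its order, slots and scores.
   - A piece with one slot becomes a cell of the next order, with zero scores on its new slots.
   - All pieces start with clock zero.

In a pricing round, the previous winner is retained and every user performs one step of Horstein's scheme. That is, user $i$ reports whether its bid is at least $m_i$, the posterior median computed from the uniform prior and its own pricing outputs. If $n$ pricing rounds have been completed, the ask price is
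$$\max\{0,\ m_{W_t}-\lambda^{n/4}\}.$$
Every user can compute the state, the winner and the ask price from the broadcast bits and the shared randomness.

### B. Potential update step

The following identity is the reason for the choice of bias in Step 2.

**Lemma 1.** *Let $|a|\le\theta/2$. Let $c,c'$ be independent signs with mean $-\tanh a/\tanh(\theta/2)$, and let $y$ be the channel output for input $c$. Then, for real $\sigma$,*
$$f(a,\sigma):=\mathbf E\exp\Big\{\tfrac\theta2(c'-c)y+\sigma y\Big\}=\lambda\,\frac{\cosh(2a-\sigma)}{\cosh^2a}.$$
*In particular, $f(a,0)\le1$ and $f(a,2a/3)\le\lambda$.*

The proof is in Appendix A.

Fix a profile and, for the analysis, number the users so that $b_1>b_2\ge\dots\ge b_N$. Let $C^*$ be the current cell containing $b_1$. The *anchor* is the station $C^*$ as long as this cell contains $b_2$. From then on, it is the boundary immediately below $C^*$. Let $z$ be the position of the anchor, and put $\xi_i=X_i-z$.

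With $H(v)=\int_0^{|v|}\min(s/\ell,1)\,ds$, define
$$V=e^{-\theta\xi_1}+\sum_{i\ge2}e^{\theta\xi_i},\qquad S=e^{-\theta\xi_1}+e^{-\theta\xi_2}+\sum_{i\ge1}e^{\theta\xi_i},$$
$$A=\exp\Big\{2\theta\ell+\tfrac\theta3\big(H(\xi_1)+H(\xi_2)\big)\Big\},\qquad G=A+S.$$
If user 1 does not win, then $\xi_j\ge\xi_1$ for some $j\ge2$. Hence
$$G\ge V\ge1\quad\text{whenever user 1 does not win.}\tag{2}$$
Let $D=\max\{|\xi_1|,|\xi_2|,\max_i\xi_i\}$. Since $S\ge e^{\theta D}$ and $A\le e^{2\theta\ell+2\theta D/3}$,
$$A\le e^{-\theta\ell}S\quad\text{whenever }D\ge9\ell.\tag{3}$$
When $b_1$ and $b_2$ lie in the same slot $u^*$ of $C^*$, we also use
$$J=\sum_{u\ne u^*}\exp\Big\{\tfrac\theta2\big(s_1(u)+s_2(u)-s_1(u^*)-s_2(u^*)\big)\Big\},$$
where the sum is over the other slots of $C^*$.

In the next lemma, primes denote values just after Step 3. Expectations are conditional on the history before the signs of the current round are drawn.

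**Lemma 2.**

*(i) Unless the anchor is a cell and is active, $\mathbf E V'\le(Z+K/\ell)V$.*

*(ii) If the anchor is a cell and is not active, $\mathbf EG'\le(Z+K/\ell)G$.*

*(iii) If $C^*$ is active and $b_1,b_2$ lie in the same slot, $\mathbf E[(J'/J)G']\le(\lambda^2+K/\ell)G$.*

*Proof.* The summands of $G$ are $A$ and the summands of $S$. Call a summand of $V$ or $G$ *small* if it is at most $e^{-\theta\ell}$ times that potential. Step 3 multiplies any summand by at most $e^\theta$, and
$$e^{-2\theta}\le J'/J\le e^{2\theta}.\tag{4}$$
The small summands therefore contribute at most $K/\ell$ times the potential to each bound.

Call a summand $e^{\pm\theta\xi_i}$ *opposed* if user $i$ is certain to send $\mp1$. The expected factor of an opposed summand is $qe^{-\theta}+pe^\theta=Z$. For (i) and (ii), it suffices to show that every summand is small or opposed.

*Case 1: the active station is above the anchor.* The two largest $\xi_i$ then have sum at least $18\ell$. By Step 4 of the previous round, no $\xi_i$ is more than $9\ell$ below the second largest. Thus for every $i$ there is a $j\ne i$ with $\xi_i+\xi_j\ge9\ell$.

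This makes $e^{-\theta\xi_1}$ small in $V$, and makes both $e^{-\theta\xi_1}$ and $e^{-\theta\xi_2}$ small in $G$. Users $2,\dots,N$ send $-1$, and so does user 1 if the anchor is a cell. The remaining summands of $V$ in (i), and of $S$ in (ii), are therefore opposed. Finally, $D\ge9\ell$, so $A$ is small by (3).

*Case 2: the active station is below the anchor.* Now $\xi_i+\xi_j\le-18\ell$ for all $i\ne j$. Each summand $e^{\theta\xi_i}$ is small, by comparison with $e^{-\theta\xi_1}$ if $i\ne1$ and with $e^{-\theta\xi_2}$ if $i=1$. User 1 sends $+1$, and so does user 2 if the anchor is a cell. The other exponential summands are therefore opposed. Again $D\ge9\ell$, so $A$ is small.

*Case 3: the anchor is a boundary and is active.* User 1 sends $+1$ and all others send $-1$, so every summand of $V$ is opposed. This proves (i) and (ii).

For (iii), note that $a_i=\frac\theta2\chi(\xi_i/\ell)$. The ratio $J'/J$ is a convex combination, with weights determined by the past, of the products
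$$\prod_{i=1}^2\exp\Big\{\tfrac\theta2\big(c_i(u)-c_i(u^*)\big)y_i\Big\},\qquad u\ne u^*.$$
The variables belonging to different users are conditionally independent.

Consider $A$ first. The derivative $H'(v)=\chi(v/\ell)$ is $(1/\ell)$-Lipschitz, so
$$\tfrac\theta3H(\xi_i+y_i)\le\tfrac\theta3H(\xi_i)+\tfrac{2a_i}{3}y_i+\tfrac{\theta}{6\ell}.$$
Lemma 1 now gives
$$\mathbf E[(J'/J)A']\le e^{\theta/(3\ell)}f(a_1,2a_1/3)\,f(a_2,2a_2/3)\,A\le e^{\theta/(3\ell)}\lambda^2A.$$

Next consider a summand $e^{\pm\theta\xi_i}$ of $S$. If $\pm\xi_i<\ell$, it is small, because $G\ge e^{2\theta\ell}$. Otherwise $c_i(u)=\mp1$ for every slot $u$, and user $i$ is certain to send $\mp1$. This also holds for a user outside $C^*$: such a user lies below $C^*$, and only its summand $e^{\theta\xi_i}$ occurs.

User $i$ thus contributes the factor $Z$ and does not affect $J'/J$. Each user $j\in\{1,2\}\setminus\{i\}$ contributes $f(a_j,0)\le1$. Since $Z\le\lambda^2$, statement (iii) follows. ∎

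**Lemma 3.** *Step 4 multiplies each of $V$ and $G$ by at most $1+K/\ell$. Increasing $z$ by $r$ multiplies each by at most $e^{\theta r}$. Increasing $\ell$ by $r$, with the $\xi_i$ fixed, multiplies each by at most $e^{2\theta r}$.*

*Proof.* Lifting does not increase any summand $e^{-\theta\xi_i}$. A lifted tally ends at least $9\ell$ below each of the two largest tallies, one of which belongs to a user $j\ge2$. Its summand $e^{\theta\xi_i}$ therefore ends at most $e^{-9\theta\ell}e^{\theta\xi_j}$. This proves the first claim for $V$ and $S$.

The quantity $A$ can increase only if $\xi_1$ or $\xi_2$ is lifted to a positive value. In that case $D\ge9\ell$ afterwards, and (3) bounds the new $A$ by $e^{-\theta\ell}$ times the new $S$. This proves the first claim for $G$. The other claims hold because $H$ is 1-Lipschitz and is nonincreasing in $\ell$. ∎

### C. Convergence and asymptotic optimality

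Let $d^*$ be the largest order of an interval that contains both $b_1$ and $b_2$. Then
$$d^*!\le1/\Delta(b).\tag{5}$$
While $C^*$ has order less than $d^*$, the two bids lie in the same slot. Once its order exceeds $d^*$, it no longer contains $b_2$.

Let $Q_t$ be the product of the ratios $J'/J$ over those of the first $t$ search rounds in which $C^*$ is active and has order less than $d^*$. Let $z_t$ be the position of the anchor at the end of search round $t$.

**Lemma 4.** *The following hold for every realization and every $t\ge1$.*

*(i) The position of the anchor never decreases, and $z_t\le Kt/\ell_t$.*

*(ii) Among the first $t$ search rounds, at most $d\,\ell_t^2$ have $C^*$ active and of order $d$.*

*(iii) $Q_t\ge\Delta(b)\,e^{-2\theta d^*\ell_t^2}$.*

*Proof.* (i) Cells are only ever split, so the index of $C^*$ never decreases. Neither does $\ell$. When $b_2$ is separated from $b_1$, the index of $C^*$ increases by at least one, so the new anchor has a larger position than the old one.

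A split in round $s$ uses up $\ell_s^2$ clock ticks, and each round supplies at most one tick. The number of splits up to round $t$ is thus at most
$$\sqrt t+t/\ell_{\lceil\sqrt t\rceil}^2\le Kt/\ell_t^2 .$$
Each split creates at most $1+N(N-1)\le N^2$ boundaries. Multiplying by the spacing $36\ell_t$ gives the bound.

(ii) On reaching order $d$, the cell $C^*$ has $d+1$ slots. Every split of it removes at least one, so it leaves that order after at most $d$ splits. Each split takes at most $\ell_t^2$ active rounds.

(iii) Fix an order $d<d^*$. When $C^*$ reaches this order, $J=d$. While the order remains $d$, the sum $J$ changes only through the ratios $J'/J$ and through the loss of summands at splits.

Suppose a split of $C^*$ leaves its order unchanged. Then $u^*$ was not selected for the pair $(1,2)$. Some other slot had at least the same combined score, and so $J\ge1$ just before the split. The product of the ratios from the start of order $d$ through the last such split up to round $t$ is therefore at least $1/d$. The same bound holds for the empty product if there is no such split.

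At most $\ell_t^2$ further active rounds occur at this order, and (4) applies to each. Order $d$ thus contributes at least $e^{-2\theta\ell_t^2}/d$ to $Q_t$. Multiply over $d<d^*$ and use (5). ∎

For the pricing rounds we need only geometric convergence of the posterior median, which is due to Waeber, Frazier and Henderson [5]. Appendix B gives a short proof of the following form.

**Lemma 5.** *If $B_i$ is uniform, then $\mathbf E|B_i-m_i|\le\lambda^{n/2}$ after $n$ pricing rounds.*

We can now state the main result. In its statement, $t$ counts all rounds.

**Proposition 2.** *For every $N\ge2$ and $0<p<1/2$, tally auctioning has the following properties.*

*(a) For every profile $b$ with a unique maximum and every $t\ge1$,*
$$\varepsilon_t(b)\le\frac{\lambda^{2t}}{\Delta(b)}\,e^{Kt/\ell_t}.$$

*(b) For every such profile, $\varepsilon_t(b)\le Z^te^{o(t)}$, where the $o(t)$ term may depend on $b$.*

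*(c) For independent uniform bids,*
$$\lim_{t\to\infty}-\frac1t\ln\bar\varepsilon_t=2R_0,\qquad \mathbf E\big|B_{(N)}-\mathrm{Rev}_t\big|\le\bar\varepsilon_t+(N+2)\lambda^{n(t)/4}.$$
*Almost surely, the highest bidder wins all but finitely many rounds and $\mathrm{Rev}_t\to B_{(N)}$. Moreover, $\sum_t\mathbf E|B_{(N)}-\mathrm{Rev}_t|<\infty$.*

By Proposition 1, no scheme has a larger exponent in (c), and none has a larger exponent in (b) at all profiles.

*Proof.* We first prove (a) and (b) with $t$ counting search rounds. Both follow from one argument, with different choices of a potential $\Phi$, a weight $\widetilde Q$ and a factor $\Lambda$.

- For (a), let $\Phi=G$ while $C^*$ has order less than $d^*$, and $\Phi=V$ afterwards. Put $\widetilde Q_t=Q_t$ and $\Lambda=\lambda^2$.
- For (b), let $\Phi=V$ throughout. Put $\widetilde Q_t=1$ and $\Lambda=Z$.

Call a round *exceptional* if $\Phi=V$ at its start and the anchor is an active cell. Let $e_t$ be the number of exceptional rounds up to round $t$, and put $\gamma=\theta-\ln Z$. In an exceptional round, $V'\le e^\theta V=e^\gamma ZV$. Define
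$$M_t=\widetilde Q_t\,\Phi_t\,\exp\{-\theta z_t-2\theta\ell_t-\gamma e_t\},$$
with all quantities evaluated at the end of round $t$.

We follow this quantity through one round.

1. Replacing $\ell_{t-1}$ by $\ell_t$, and updating the positions, does not increase it, by Lemmas 3 and 4(i).
2. Steps 1–3 multiply its conditional mean by at most $\Lambda+K/\ell_t$. This follows from Lemma 2, the inequality $Z\le\Lambda$, and the bound for exceptional rounds.
3. Step 4 multiplies it by at most $1+K/\ell_t$, by Lemma 3.
4. Step 5 does not increase it, by Lemmas 3 and 4(i) and because $V\le G$.

Since $M_0\le K$ and $\sum_{s\le t}1/\ell_s\le Kt/\ell_t$, we obtain
$$\mathbf EM_t\le\Lambda^te^{Kt/\ell_t}.\tag{6}$$
If user 1 does not win, then $\Phi_t\ge1$ by (2). That argument applies to any value of $z$, so it remains valid after Step 5. Together with Lemma 4(i), this gives
$$M_t\ge\widetilde Q_t\,e^{-Kt/\ell_t-\gamma e_t}\quad\text{on the misallocation event.}\tag{7}$$

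For (b), exceptional rounds occur only at orders $d\le d^*$. Lemma 4(ii) gives $e_t\le(d^*)^2\ell_t^2$. By (6), (7) and Markov's inequality,
$$\varepsilon_t(b)\le Z^t\exp\{Kt/\ell_t+\gamma(d^*)^2\ell_t^2\}=Z^te^{o(t)}.$$

For (a), exceptional rounds occur only at order $d^*$, so $e_t\le d^*\ell_t^2$. Using Lemma 4(iii) as well,
$$\varepsilon_t(b)\le\frac{\lambda^{2t}}{\Delta(b)}\exp\{Kt/\ell_t+(\gamma+2\theta)d^*\ell_t^2\}.$$
We may assume $\Delta(b)\ge\lambda^{2t}$, since otherwise (a) is trivial. Then (5) gives $d^*\le Kt/\ln(t+2)$. As $\ell_t^3\le K\ln(t+2)$, it follows that $d^*\ell_t^2\le Kt/\ell_t$, which proves the bound.

Now let $t$ count all rounds. The number of search rounds is $t-n(t)$, and $n(t)\le Kt/\ell_t$. The bounds just proved therefore keep their form, with larger constants. This proves (a) and (b).

For (c), the gap between the two largest uniform bids has density $N(1-v)^{N-1}\le N$. Put $\eta=\lambda^{2t}e^{Kt/\ell_t}$, which is less than one for large $t$. By (a),
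$$\bar\varepsilon_t\le\mathbf E\min\{1,\eta/\Delta\}\le N\eta\,\big(1+\ln(1/\eta)\big)=\lambda^{2t}e^{o(t)}.$$
Proposition 1(a) supplies the matching lower bound.

Finally, put $h=\lambda^{n(t)/4}$. By Lemma 5 and Markov's inequality, $|B_i-m_i|\le h$ for all $i$, except on an event of probability at most $Nh$. If these inequalities hold and the winner is correct, the ask price lies in $[B_{(N)}-2h,\,B_{(N)}]$ and is accepted. In all cases $0\le B_{(N)}-\mathrm{Rev}_t\le1$. This gives the revenue bound.

Both $\bar\varepsilon_t$ and $\lambda^{n(t)/4}$ are summable. The Borel–Cantelli lemma and monotone convergence give the remaining statements. ∎

The shared randomness is not needed for part (c). By Markov's inequality and the Borel–Cantelli lemma, almost every fixed realization of it has an average misallocation probability of at most $t^2\bar\varepsilon_t$ for all large $t$. The pricing rounds do not use it. Fixing such a realization gives a deterministic scheme with the same exponent $2R_0$ and the same convergence of revenue.

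## V. Numerical comparison

Table I evaluates the exponents in nats per round. None of them depends on the number of users.

**Table I. Misallocation exponents**

| $p$ | Upper bound for separate links, uniform bids ($R_0$) | Tally auction, uniform bids ($2R_0$) | Tally auction, guaranteed at each fixed profile ($-\ln Z$) |
|---|---|---|---|
| 0.01 | 0.512 | 1.023 | 1.614 |
| 0.05 | 0.331 | 0.663 | 0.830 |
| 0.10 | 0.223 | 0.446 | 0.511 |

These are asymptotic values. The correction $Kt/\ell_t$ in Proposition 2 becomes negligible slowly, and we make no claim about short auctions.

Our bound on the revenue shortfall decays like $e^{-\Omega(t/\ln t)}$, because pricing receives a vanishing fraction of the rounds. If a fixed fraction $\alpha\in(0,1)$ is used instead, the same proof gives an exponentially small shortfall. The two guaranteed allocation exponents are then multiplied by $1-\alpha$.

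## VI. Conclusion

We have determined how quickly a one-bit auction over binary symmetric channels can find the highest bidder, for non-strategic users with constant bids and noiseless broadcast feedback. The optimal exponent is $2R_0$ for independent uniform bids, at least twice that of any scheme with separate links. The best exponent that can be guaranteed at every profile with a unique maximum is $-\ln Z$. One horizon-free scheme attains both, and for uniform bids it also removes the fixed revenue margin of [1]. We have not settled whether these exponents can be reached with strategic users, with noisy feedback, or with only two private feedback bits per user when $N>2$.

## VII. Appendix

### A. Proof of Lemma 1

For a fixed $y\in\{-1,+1\}$,
$$\mathbf E\,e^{\theta cy/2}=\cosh(\theta/2)\,(1-y\tanh a)=\frac{\cosh(\theta/2)}{\cosh a}\,e^{-ay},$$
and the same holds for $c'$. Inserting the channel law $e^{\theta cy}/(2\cosh\theta)$ gives
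$$f(a,\sigma)=\sum_{y=\pm1}\frac{e^{\sigma y}}{2\cosh\theta}\big(\mathbf E\,e^{\theta cy/2}\big)^2=\lambda\,\frac{\cosh(2a-\sigma)}{\cosh^2a}.$$
For $\sigma=0$, this is $\lambda(1+\tanh^2a)\le\lambda(1+\tanh^2(\theta/2))=1$.

For $\sigma=2a/3$, we need $\cosh(4a/3)\le\frac12(1+\cosh2a)$. This follows by comparing power series, since $(16/9)^k\le4^k/2$ for all $k\ge1$. ∎

### B. Proof of Lemma 5

Let $F_n$ be the posterior distribution function after $n$ pricing rounds, and let $U_n(v)=\min\{F_n(v),1-F_n(v)\}$. Since $m_i$ is the posterior median,
$$\mathbf E|B_i-m_i|=\int_0^1\mathbf E\,U_n(v)\,dv.$$
Given the past pricing outputs, the next input is a uniform sign, and hence so is the next output. Bayes' rule multiplies the posterior density by $2q$ on one side of the median and by $2p$ on the other.

The smaller tail at $v$ lies on one side of the median. It is therefore multiplied by $2q$ or $2p$, each with probability $1/2$, and $U_{n+1}(v)$ is at most the result. Hence
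$$\mathbf E\sqrt{U_{n+1}(v)}\le\frac{\sqrt{2q}+\sqrt{2p}}{2}\,\mathbf E\sqrt{U_n(v)}=\sqrt\lambda\;\mathbf E\sqrt{U_n(v)}.$$
Iterating and using $U_n\le\sqrt{U_n}$ proves the lemma. ∎

## References

[1] D. Palguna, D. J. Love and I. Pollak, "Secondary spectrum auctions for markets with communication constraints," arXiv:1412.7250, 2014.

[2] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[3] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inf. Transm.*, vol. 10, 1974.

[5] R. Waeber, P. I. Frazier and S. G. Henderson, "Bisection search with noisy responses," *SIAM J. Control Optim.*, vol. 51, 2013.

[6] A. Lalitha, A. Khina and T. Javidi, "Causal posterior matching and its applications," arXiv:2012.03492, 2020.

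[7] A. Sahai, "How to beat the sphere-packing bound with feedback," arXiv:cs/0610139, 2006.

[8] Y. Zong, "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071, 2026.

[9] L. Blumrosen, N. Nisan and I. Segal, "Auctions with severely bounded communication," *J. Artif. Intell. Res.*, vol. 28, 2007.

[10] B. D. Boyle, J. Ren, J. M. Walsh and S. Weber, "Interactive scalar quantization for distributed resource allocation," arXiv:1505.04202, 2015.

[11] R. Rajagopal and M. J. Wainwright, "Universal quantile estimation with feedback in the communication-constrained setting," arXiv:0706.0720, 2007.

[12] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[13] K. A. S. Immink, *Codes for Mass Data Storage Systems*, 2nd ed., Shannon Foundation, 2004.

[14] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

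[15] U. Feige, P. Raghavan, D. Peleg and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.
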